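\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Md}{\mathcal{M}_d}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Sharp Threshold for Instance-Optimal\\ Matrix Completion with Heterogeneous Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact adaptive matrix completion when every entry has its own price and the column space has sparsity number less than $d$. Earlier guarantees compare an algorithm only with methods that buy whole rows and then whole columns. We compare with the cheapest set of entries that determines the matrix, and we find a sharp threshold. If every row of prices occurs at least $d$ times, a polynomial-time greedy algorithm pays exactly this optimum on every complex matrix, and at most $d$ times the optimum on every real matrix. If rows of prices occur only $d-1$ times, every algorithm can be forced to lose a factor $\Omega(n)$, and a factor $\Omega(n^{4/3})$ when $d\ge5$. In this regime we give an algorithm that loses $O(n^{3/2})$, show that the exponent $3/2$ is optimal in positive characteristic, and show that no polynomial-time algorithm has even an exponential guarantee unless $\mathrm{NP}=\mathrm{RP}$.
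\end{abstract}

\section{Introduction}

Matrix completion asks us to recover a low-rank matrix from some of its entries. The standard example is a table of movie ratings with one row per user. For randomly placed entries, Cand\`es and Recht \cite{cr} showed that nuclear norm minimization recovers incoherent matrices, and the sample bounds have been sharpened ever since \cite{ct,hariri}.

Algorithms that choose their entries adaptively need weaker assumptions \cite{ks,bz}. Ramazanli and P\'oczos \cite{rp} showed that one hypothesis is enough for deterministic recovery: no nonzero vector in the column space has $d$ zero coordinates. Their algorithm $\mathbf{ERCS}$ observes $d$ rows and then a basis of columns. This takes $mr+d(n-r)$ observations on an $m\times n$ matrix of rank $r$.

Ramazanli \cite{source} asked how cheaply the matrix can be recovered when entry $(i,j)$ has a price $\chi_{ij}$. He proved that a greedy choice of rows and columns is optimal when the price depends only on the column, and that his algorithm $\mathbf{ERHC}$ is within a factor two of optimal for arbitrary prices. Both comparisons are with \emph{two-stage} algorithms, which buy whole rows and then whole columns. This class can be arbitrarily wasteful. Suppose that two groups of $d$ users each find a different movie very expensive, and that the remaining movies span the column space. The cheap entries determine the matrix, yet every whole row is expensive. What one would really like to pay is the value of
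\begin{align*}
\text{minimize}\quad & \textstyle\sum_{(i,j)\in\Omega}\chi_{ij}\\
\text{subject to}\quad & \text{the entries in $\Omega$ determine the matrix.}
\end{align*}
This is the benchmark used in the theory of priced information \cite{priced}. Its constraint is nonlinear, and it depends on the matrix that we do not yet know.

We show that this value can be attained when each user shares their prices with $d-1$ others. No relation between the prices of different groups is needed, and the matrix need not be generic or incoherent. With one user fewer in each group, the best possible competitive ratio is polynomially large. It can even exceed the total number of observations made by $\mathbf{ERCS}$ by a polynomial factor, because of configurations of points and lines with many incidences.

Other work on budgets counts queries \cite{rct} or uses two kinds of noisy observations \cite{hgm}. For a generic matrix, the sets of entries with finitely many completions are the spanning sets of a matroid \cite{sc,ktt}, but a cheapest basis provides neither uniqueness nor a decoder. Our algorithm pools linear relations found in different blocks. This idea appears in work of Jacobs \cite{jacobs} and of Pimentel-Alarc\'on, Boston and Nowak \cite{pbn}, who treat generic matrices with repeated observation patterns. We combine it with the greedy order of Kruskal \cite{kruskal}. Our lower bounds encode arithmetic in geometry in the manner of von Staudt and Mn\"ev \cite{mnev}. Hardness of fixed-rank completion without a sparsity hypothesis goes back to Peeters \cite{peeters}.

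\subsection{Preliminaries}

The field $\F$ is $\mathbb{R}$ or is algebraically closed. A \emph{generic} choice is one that avoids the zeros of finitely many nonzero polynomials. The target $\M$ is an $m\times n$ matrix of rank $r$. Its submatrices on rows $R$ and on columns $J$ are $\M_{R:}$ and $\M_{:J}$. We write $\F^J$ for the span of the standard basis vectors $e_j$, $j\in J$.

The \emph{sparsity number} $\overline\psi(\mathbb U)$ of the column space $\mathbb U$ is the largest number of zero coordinates of a nonzero vector in $\mathbb U$. For $1\le d\le m$, let $\Md$ be the set of matrices with $\overline\psi(\mathbb U)<d$, including the zero matrix. Equivalently, $\M\in\Md$ when
\begin{equation}\label{eq:promise}
|R|=d\ \text{ and }\ \M_{R:}z=0\quad\Longrightarrow\quad \M z=0 .
\end{equation}
Vectors in $\F^d$ are in \emph{general position} if any $d$ or fewer of them are independent. A matrix belongs to $\Md$ exactly when it has a \emph{factorization}
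\[
\M=UV^\top,\qquad U\in\F^{m\times d},\quad V\in\F^{n\times d},\quad\text{the rows of $U$ in general position.}
\]
Such a product clearly satisfies \eqref{eq:promise}. Conversely, any $d$ rows of a basis matrix of $\mathbb U$ have rank $r$, so appending $d-r$ generic columns gives $U$. In a factorization, the column space of $V$ is the row space of $\M$.

As in \cite{source}, an algorithm is given $d$ and the positive prices $\chi$, but not $r$. It observes entries adaptively and must output $\M$ for every $\M\in\Md$. A set $\Omega$ of entries is a \emph{certificate} if no other matrix in $\Md$ agrees with $\M$ on $\Omega$. Let $\OPT(\M,\chi)$ be the least total price $\chi(\Omega)$ of a certificate. Every algorithm must observe a certificate. An algorithm has \emph{competitive ratio} $\rho$ if its expected cost is at most $\rho\cdot\OPT(\M,\chi)$ for every $\M\in\Md$.

For a set $\Omega$ of entries, $\Omega_{\le\tau}$ and $\Omega_{>\tau}$ are its parts with price at most $\tau$ and greater than $\tau$. Thus
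\begin{equation}\label{eq:layer}
\chi(\Omega)=\int_0^\infty|\Omega_{>\tau}|\,d\tau .
\end{equation}
The prices have \emph{multiplicity} $\nu$ if every row of $\chi$ occurs at least $\nu$ times. The two cost models of \cite{source} are the extremes $\nu=m$ and $\nu=1$. Let $\rho(n,d,\nu)$ be the best competitive ratio that can be guaranteed for prices of multiplicity $\nu$ with at most $n$ rows and at most $n$ columns. Randomization and unlimited computation are allowed here. Implicit constants depend only on $d$ and the characteristic of $\F$.

\section{Main Results}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\nu\ge d$. A deterministic algorithm using polynomially many arithmetic operations recovers every $\M\in\Md$. Its cost is exactly $\OPT(\M,\chi)$ if $\F$ is algebraically closed, and at most $d\cdot\OPT(\M,\chi)$ if $\F=\mathbb R$.
\item[(b)] Let $1\le\nu<d$. Then
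\[
\Omega(n)\le\rho(n,d,\nu)\le O\big(n^{2-1/\lceil d/\nu\rceil}\big).
\]
For $d\ge5$ the lower bound improves to $\Omega(n^{4/3})$ in characteristic zero and to $\Omega(n^{3/2})$ in positive characteristic. In the latter case $\rho(n,d,\nu)=\Theta(n^{3/2})$ whenever $d/2\le\nu<d$.
\item[(c)] Let $\F$ be $\mathbb R$ or $\mathbb C$, and fix $d\ge2$ and $c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in polynomial time on rational inputs has competitive ratio $2^{n^c}$ at multiplicity $d-1$.
\end{enumerate}
\end{theorem}

The exact exponent in (b) remains open in characteristic zero, and also when $d<5$ or $\nu<d/2$.

We begin with a lower bound that holds for each individual matrix, however degenerate. Throughout, let
\[
N=mr+d(n-r).
\]

\begin{theorem}\label{thm:count}
If $\F$ is algebraically closed, every certificate of a rank-$r$ matrix $\M\in\Md$ has at least $N$ entries.
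\end{theorem}

\begin{proof}
Let $X$ be the set of pairs $(U,V)$ in which the rows of $U$ are in general position. It is open in an affine space of dimension $d(m+n)$. Let $Z\subseteq X$ be the nonempty set of factorizations of $\M$. A point of $Z$ is determined by the column space of $U$, which contains $\mathbb U$, together with a basis of that space. Hence
\[
\dim Z\le(d-r)(m-d)+d^2=d(m+n)-N .
\]
If $\Omega$ is a certificate, then $Z$ is the set of solutions in $X$ of the $|\Omega|$ equations $(UV^\top)_{ij}=\M_{ij}$, $(i,j)\in\Omega$. By Krull's theorem \cite[Theorem 10.2]{eisenbud}, every component of the zero set of $k$ polynomials has codimension at most $k$. Therefore $|\Omega|\ge N$.
\end{proof}

\begin{corollary}\label{cor:exchange}
Let $\F$ be algebraically closed and let $O$ be a set of $N$ entries. Suppose that, for every $\tau$, each matrix in $\Md$ that agrees with $\M$ on $O_{\le\tau}$ agrees with $\M$ on all entries of price at most $\tau$. Then $\chi(O)=\OPT(\M,\chi)$.
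\end{corollary}

\begin{proof}
Taking $\tau$ large shows that $O$ is a certificate. If $\Omega$ is any certificate, so is $O_{\le\tau}\cup\Omega_{>\tau}$. Theorem~\ref{thm:count} gives $|\Omega_{>\tau}|\ge N-|O_{\le\tau}|=|O_{>\tau}|$. Now apply \eqref{eq:layer}.
\end{proof}

\paragraph{Optimality of two-stage recovery:}
Suppose that $\chi_{ij}$ is nondecreasing in both indices. After sorting, this covers the prices $\chi_{ij}=a_ib_j$ given by the value of a user's time and the length of a movie. Observe the first $d$ rows, and then the basis of columns chosen greedily from the left. An unobserved entry $(i,j)$ lies in a column that is a combination of earlier chosen columns. By \eqref{eq:promise}, it is determined by observed entries $(i',j')$ with $i'\le i$ and $j'\le j$. Corollary~\ref{cor:exchange} applies. For such prices, over an algebraically closed field, the method of \cite{source} is therefore optimal among all algorithms.

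For other prices we must leave the two-stage class. We treat the two sides of the threshold in turn.

\subsection{Shared Cost Across Rows}

\textbf{Problem:} Let $J_i(\tau)=\{j:\chi_{ij}\le\tau\}$ be the set of columns that row $i$ offers at price $\tau$. We assume that
\begin{equation}\label{eq:shared}
\text{for all $i$ and $\tau$, at least $d$ rows $i'$ satisfy } J_{i'}(\tau)\supseteq J_i(\tau).
\end{equation}
This holds at multiplicity $d$. It still holds after adding arbitrary rows that are each entrywise at least as expensive as some existing row. We prove Theorem~\ref{thm:main}(a) under this weaker assumption.

\medskip\noindent
\textbf{Solution:} We raise the price gradually and maintain a space $\K\subseteq\ker\M$ of known relations among the columns. If $O_i$ is the set of columns observed so far in row $i$, put
\[
L_i=\K+\F^{O_i}.
\]
We can compute $\M_{i:}z$ for every $z\in L_i$. The routine $\mathrm{Fill}(i,J)$ goes through the columns $j\in J$ and observes $\M_{ij}$ whenever $e_j$ is not in the current space $L_i$.

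\begin{algorithm}[h]
\caption*{\textbf{ERAC:} Exact recovery with ascending cost}
\textbf{Input:} $d$ and prices $\chi$ satisfying \eqref{eq:shared}\\
\textbf{Initialize:} $\K=\{0\}$, and $O_i=\emptyset$ for all $i$
\begin{algorithmic}[1]
\FOR{each price $\tau$ occurring in $\chi$, in increasing order}
\FOR{each inclusion-maximal set $J$ among $J_1(\tau),\dots,J_m(\tau)$}
\STATE Choose a set $R$ of $d$ rows with $J_i(\tau)=J$, and run $\mathrm{Fill}(i,J)$ for each $i\in R$
\STATE $\K\leftarrow\K+\{z\in\F^J:\M_{R:}z=0\}$
\ENDFOR
\STATE Run $\mathrm{Fill}(i,J_i(\tau))$ for every row $i$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\M$, computed from $\K$ and the observed entries
\end{algorithm}

\paragraph{Correctness:}
The rows in line 3 exist by \eqref{eq:shared} and the maximality of $J$. After line 3 we know their entries on $J$, so line 4 can be carried out. By \eqref{eq:promise}, it adds exactly $\F^J\cap\ker\M$ to $\K$. Since $O_i\subseteq J_i(\tau)$ throughout round $\tau$, that round ends with
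\[
L_i=\K+\F^{J_i(\tau)}\qquad\text{for all $i$.}
\]
After the last round $L_i=\F^n$, so $\M$ is known. There are at most $mn$ rounds, each consisting of polynomially many Gaussian eliminations.

Let $O$ be the final set of observed entries. An entry of price at most $\tau$ is never observed after round $\tau$. Hence the entries observed in the rounds up to $\tau$ are exactly $O_{\le\tau}$. The next lemma says that the algorithm pays for each relation exactly $d$ times.

\begin{lemma}\label{lem:count}
After the rounds up to $\tau$ we have $L_i\cap\ker\M=\K$ for every $i$, and
\[
|O_{\le\tau}|=d\dim\K+\sum_{i=1}^m r_i,\qquad\text{where } r_i=\operatorname{rank}\M_{:J_i(\tau)} .
\]
In particular, $|O|=N$.
\end{lemma}

\begin{proof}
We show that two statements hold after every execution of line 4 or line 5. First, $L_i\cap\ker\M=\K$ for all $i$. Second, the number of observations is $d\dim\K+\sum_i\dim(\M L_i)$. Both hold initially.

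Suppose that lines 3 and 4 enlarge $\K$ to $\K'$. For $i\notin R$, the new space is $L_i+\K'$. Its intersection with $\ker\M$ is $(L_i\cap\ker\M)+\K'=\K'$, and its image under $\M$ is unchanged.

For $i\in R$, line 3 produces $\K+\F^J$. This space meets $\ker\M$ in $\K+(\F^J\cap\ker\M)=\K'$, so line 4 does not enlarge it. The number of new observations in row $i$ therefore equals the increase in $\dim L_i$. By rank--nullity, this is $\dim\K'-\dim\K$ plus the increase in $\dim(\M L_i)$. Summing over the $d$ rows of $R$ proves the second statement.

At line 5, each $J_i(\tau)$ lies in a maximal set that has already been processed. Thus $\F^{J_i(\tau)}\cap\ker\M\subseteq\K$. The intersection $L_i\cap\ker\M$ does not grow, and each observation raises $\dim(\M L_i)$ by one.

At the end, $\K=\ker\M$ and every $r_i$ equals $r$, so $|O|=d(n-r)+mr$.
\end{proof}

\begin{lemma}\label{lem:infer}
Let $\Delta$ be an $m\times n$ matrix such that, for each $z\in\ker\M$, the vector $\Delta z$ is zero or has fewer than $d$ zero coordinates. If $\Delta$ vanishes on $O_{\le\tau}$, then it vanishes on all entries of price at most $\tau$.
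\end{lemma}

\begin{proof}
We show by induction that $\Delta\K=0$ during the rounds up to $\tau$. While this holds, $\Delta_{i:}$ annihilates $L_i$. A relation $z$ added in line 4 lies in $\ker\M$ and in $L_i$ for all $i\in R$. Then $\Delta z$ has $d$ zeros, so it vanishes. After these rounds, $\Delta_{i:}$ annihilates $\F^{J_i(\tau)}\subseteq L_i$.
\end{proof}

\paragraph{Optimality:}
If $\M'\in\Md$, then $\Delta=\M'-\M$ satisfies the first hypothesis of Lemma~\ref{lem:infer}, because $\Delta z=\M'z$ on $\ker\M$. The two lemmas therefore verify the assumptions of Corollary~\ref{cor:exchange}. Over an algebraically closed field, $\chi(O)=\OPT(\M,\chi)$.

\paragraph{$d$-Optimality over the reals:}
Krull's theorem does not apply to real zero sets, so we construct a competing matrix directly. Fix a certificate $\Omega$ and a price $\tau$. Take $\K$ and $r_i$ from Lemma~\ref{lem:count}, and put
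\[
k=n-r-\dim\K,\qquad D=k+\sum_i(r-r_i).
\]
That lemma gives $|O_{>\tau}|=dk+\sum_i(r-r_i)\le dD$. By \eqref{eq:layer}, it is enough to prove that $|\Omega_{>\tau}|\ge D$.

We use a linear system of the kind studied in scene analysis \cite{whiteley}. Let $S$ be the space of tuples $(x,y_1,\dots,y_m)$ of vectors in $\mathbb R^n$ such that $x\perp\K$, each $y_i$ is in the row space of $\M$, and $y_i$ agrees with $x$ on $J_i(\tau)$. There are $r+k$ dimensions of choices for $x$. Each such $x$ is orthogonal to $\mathbb R^{J_i(\tau)}\cap\ker\M\subseteq\K$, so its restriction to $J_i(\tau)$ is in the row space of $\M_{:J_i(\tau)}$. The choices for $y_i$ then form an affine space of dimension $r-r_i$. Hence $\dim S=r+D$.

Suppose that $|\Omega_{>\tau}|<D$. Imposing $(y_i)_j=x_j$ for $(i,j)\in\Omega_{>\tau}$ leaves more than $r$ dimensions. The tuples with $y_1=\dots=y_m=x$ account for only $r$ of them. So there is a tuple with $(y_i)_j=x_j$ on all of $\Omega$ and with $y_i\ne x$ for some $i$.

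Take a factorization $\M=UV^\top$ in which $U$ has rows $u_i$. Write $y_i=Vw_i$, and choose $a\in\mathbb R^d$ with $a\cdot u_i\ne0$ for all $i$. For small $\varepsilon\neq0$ set
\[
V'=V+\varepsilon xa^\top,\qquad u_i'=u_i-\gamma_iw_i,\qquad \gamma_i=\frac{\varepsilon\,a\cdot u_i}{1+\varepsilon\,a\cdot w_i}\ne0 .
\]
The $u_i'$ are still in general position. Since $\varepsilon\,a\cdot u_i'=\gamma_i$, we have
\[
V'u_i'=Vu_i+\gamma_i(x-y_i).
\]
Thus $U'V'^\top$ is a different matrix in $\Md$ that agrees with $\M$ on $\Omega$. This contradiction completes the proof of Theorem~\ref{thm:main}(a).

\medskip
The factor $d$ is needed only against degenerate real certificates. The first-order perturbations $AV^\top+UB^\top$ of a factorization form a space of dimension $mr+dn-dr=N$. Each satisfies the first hypothesis of Lemma~\ref{lem:infer}, since it maps $z\in\ker\M$ to $UB^\top z$. Suppose that no nonzero perturbation vanishes on $\Omega$. Then none vanishes on $O_{\le\tau}\cup\Omega_{>\tau}$, so this set has at least $N$ entries. As in Corollary~\ref{cor:exchange}, we get $\chi(O)\le\chi(\Omega)$.

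Prices also need not be shared exactly. If $\tilde\chi$ satisfies \eqref{eq:shared} and $\tilde\chi\le\chi\le\kappa\tilde\chi$ entrywise, then running $\mathbf{ERAC}$ on $\tilde\chi$ loses at most a further factor $\kappa$.

\subsection{Exact recovery below the threshold}

\textbf{Problem:} The prices have multiplicity $\nu<d$. The case $\nu=1$ allows arbitrary prices. Assume that there are at most $n$ rows and at most $n$ columns, and put $t=\lceil d/\nu\rceil$.

\medskip\noindent
\textbf{Solution:} Start with $\tau=\min\chi_{ij}$ and carry out the following steps.
\begin{enumerate}
\item Set $\K=\{0\}$. Look for $d$ rows $R$ and $d+1$ columns $C$ such that all prices in $R\times C$ are at most $\tau$ and the vectors $e_j$, $j\in C$, are independent modulo $\K$. Observe $R\times C$, and add to $\K$ a nonzero $z\in\F^C$ with $\M_{R:}z=0$. Repeat while such $R$ and $C$ exist.
\item For each row $i$, choose a maximal $B_i\subseteq J_i(\tau)$ that is independent modulo $\K$, making the same choice for rows with the same prices. Observe row $i$ on $B_i$.
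\item If only one matrix in $\Md$ agrees with the observations, output it. Otherwise double $\tau$ and return to step 1.
\end{enumerate}
The test in step 3 can be done by quantifier elimination. We make no claim about its running time.

\paragraph{Correctness:}
By \eqref{eq:promise}, every matrix in $\Md$ that agrees with the observations annihilates $\K$. So steps 1 and 2 determine all entries of price at most $\tau$. The algorithm stops, at the latest, when $\tau$ reaches the largest price in a cheapest certificate. The last value of $\tau$ is therefore at most $2\,\OPT(\M,\chi)$.

\paragraph{Competitive ratio:}
Step 1 repeats at most $n$ times, so it makes $O(n)$ observations. After it, any $d$ of the sets $B_i$ have at most $d$ common columns. Split the rows into groups with equal prices, each of size between $\nu$ and $2\nu-1$. Let $g_j$ be the number of groups whose set $B_i$ contains $j$. Any $t$ groups contain $d$ rows, so
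\[
\sum_j\binom{g_j}{t}\le d\binom nt .
\]
By convexity, $\sum_jg_j=O(n^{2-1/t})$. This is the argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}. The pass at price $\tau$ thus costs $O(n^{2-1/t}\tau)$. Summing the geometric series proves the upper bound in Theorem~\ref{thm:main}(b).

\paragraph{Lower bounds:}
It suffices to treat $\nu=d-1$, where $d\ge2$. Divide the rows into \emph{teams} of $d-1$ rows. In a factorization, a team is a $(d-1)\times d$ matrix $P$ and a column is a vector $v\in\F^d$. Their \emph{block} consists of the $d-1$ entries $Pv$. Our prices will be constant on blocks.

By general position, two teams have no common nonzero kernel vector, while the kernel of a single team is a line. This line is what allows us to multiply.

\begin{lemma}\label{lem:sim}
Consider $O(s)$ polynomial equations in $O(s)$ variables, each of bounded degree and involving boundedly many variables. Suppose that their solution set $H$ is finite. Let $O(s)$ teams $P_g$ and columns $v_j$ be given whose coordinates are among the variables. Assume that, at every $h\in H$, the rows of all the $P_g$ together are in general position and no $v_j$ is zero.

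Then one can add $O(s)$ teams and columns and prescribe the values of a set $F$ of blocks, each involving an added team or column, with the following property. The matrices in $\Md$ that have these values form a family $(\M_h)_{h\in H}$, and the block $(g,j)$ of $\M_h$ is $P_g(h)v_j(h)$.
\end{lemma}

\begin{proof}
\emph{Preparing the equations.} Append a generic constant row to each $P_g$, and introduce variables and equations for the inverse $W_g$ of the resulting matrix. With further variables, make every equation either affine or a product $x=yz$. Next replace each variable $x$ by $x'=x+c$, where $c$ is generic. A product becomes $w=y'z'$, for a new variable $w$, together with an affine equation. The solutions remain in bijection with $H$. No variable now vanishes on $H$, and no factor of a product equals $-1$.

We use three constructions. Each column has an intended value at every $h\in H$.

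\emph{Constants.} Add $d$ columns and two teams, and prescribe their blocks generically. The prescribed submatrix has rank $d$, so in any factorization these columns form a basis. Change coordinates to make it the standard basis. The two teams are then known. We can fix any other column to a constant vector by prescribing its blocks with these teams.

\emph{Affine relations.} Suppose first that the columns $v,v'$ are independent at every $h$, and that we want $w=v+\alpha v'$. Add $d-2$ generic constant columns, which complete $v,v'$ to a basis at every $h$. Add two teams, prescribe generic values on this basis, and prescribe the corresponding combination on $w$. Both teams annihilate $w-v-\alpha v'$, so this vector is zero in every factorization.

Now consider any relation $\sum_k\alpha_kv_k=v_0$, where $v_0$ is constant and the columns $v_k$ are nonzero on $H$. Take a fresh generic constant column $y_0$, and impose $y_k=y_{k-1}+\alpha_kv_k$ for new columns $y_k$. This is possible because $y_{k-1}$ and $v_k$ are independent at every $h$. Finally, fix the last $y_k$ to $y_0+v_0$.

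\emph{Directions.} Given a column $b$ that is nonzero on $H$, add a \emph{direction team}. Prescribe the value zero on $b$, and generic values on $d-1$ generic constant columns. Whenever $b\ne0$, prescribing zero on another column forces that column to be a multiple of $b$. One such team serves any number of columns.

\emph{Encoding the equations.} Fix a generic constant column $b$ with its direction team. Represent each variable $x$ by a column $xb$. Affine equations become affine relations.

For another generic constant column $b'$, we can create the column $xb'$ as follows. Require that $v$ is a multiple of $b'$, that $v'$ is a multiple of $b'-b$, and that $v=xb+v'$. These conditions force $v=xb'$.

For a product $x=yz$, take a fresh $b'$ and create the columns $b+yb'$ and $zb+xb'$. The first is never zero. Require the second to be a multiple of the first, which holds exactly when $x=yz$.

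To obtain a given column $v_j$ or a column of $W_g$, expand it in a fixed generic basis $b_1,\dots,b_d$. It is a constant plus a combination of boundedly many columns $xb_k$, and we impose this relation. Finally, prescribe $P_gW_g=(I\mid0)$. Altogether we have added $O(s)$ teams and columns.

\emph{No other matrices occur.} Take a factorization of a matrix in $\Md$ with the prescribed values, in the coordinates fixed above. The columns $xb$ encode a solution $h$. Every column therefore has its intended value at $h$. Every team has prescribed values on a basis, so it is determined too. Call the resulting matrix $\M_h$.

\emph{Every $\M_h$ belongs to $\Md$.} We need the rows of all teams to be in general position. As $H$ is finite, it suffices to show that for each fixed $h$ some choice of the generic block values achieves this.

We use one team for each of the directions $b$, $b'$, $b'-b$ and $b+yb'$ that occur, where $b'$ also ranges over the $b_k$. Since $y\notin\{0,-1\}$ and $b,b'$ are generic, these directions are pairwise nonparallel, and none is orthogonal to a row of a given team. Start from the given rows, and add the rows of the direction teams one at a time. A row for direction $q$ can be chosen freely in $q^\perp$. Choose it outside the hyperplanes orthogonal to the other directions, and outside every span of at most $d-1$ earlier rows. None of these spaces contains $q^\perp$, because at most $d-2$ earlier rows lie in $q^\perp$. So the choice is possible. The rows of the remaining teams can be chosen freely in $\F^d$, and we add them last.
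\end{proof}

\begin{lemma}\label{lem:search}
In Lemma~\ref{lem:sim}, suppose that there are distinct blocks $T_h$, $h\in H$, between given teams and given columns. Suppose that each has a default value, which $\M_{h'}$ takes on $T_h$ exactly when $h'\ne h$. Then, for some prices of multiplicity $d-1$, every algorithm has competitive ratio $\Omega(|H|)$.
\end{lemma}

\begin{proof}
Assume that $|H|\ge4$. Give the entries of $F$ equal prices with total $1$. Give each entry of each $T_h$ price $1$, and all other entries price $|H|$. The set $F\cup T_h$ is a certificate of $\M_h$, so $\OPT(\M_h,\chi)\le d$.

Fix the random choices of an algorithm. Answer its queries with prescribed and default values until it halts, buys an entry of price $|H|$, or has touched $\lfloor|H|/2\rfloor$ of the blocks $T_h$. These answers are correct for every $h$ whose block is untouched. There are at least $|H|/2\ge2$ such $h$, and their matrices are distinct, so the algorithm cannot have halted. It therefore pays at least $\lfloor|H|/2\rfloor$ on at least half of $H$. Averaging over its random choices proves the lemma.
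\end{proof}

Over any field, the \emph{selector} equations
\[
x_j^2=x_j,\qquad \sigma_j=\sigma_{j-1}+x_j,\qquad\sigma_{j-1}x_j=0\quad(1\le j\le s),\qquad\sigma_0=0,\quad\sigma_s=1
\]
say that exactly one $x_j$ is $1$ and the others are $0$. Take the single team $P=(I\mid0)$ and the columns $v_j=x_je_1+e_d$. The block $Pv_j$ is zero unless $x_j=1$. Lemmas~\ref{lem:sim} and~\ref{lem:search} give $\rho(n,d,d-1)=\Omega(n)$ for every $d\ge2$.

\paragraph{Hardness:}
Keep this team and these columns, but replace the selector by equations saying that $x$ is a Boolean assignment satisfying a given 3-CNF formula. Suppose that the formula has exactly one satisfying assignment $h$. The construction in Lemma~\ref{lem:sim} uses $h$ only through the genericity conditions. There are polynomially many of these, each of polynomial degree. By the Schwartz--Zippel lemma, random integers with polynomially many bits satisfy them with high probability. So we can construct $F$ and its values in polynomial time without knowing $h$. The matrix $\M_h$ has polynomial bit length, and $F$ is a certificate for it.

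Give the entries of $F$ equal prices with total $1$, and all other entries price $4\cdot2^{\lceil n^c\rceil}$. By Markov's inequality, an algorithm of ratio $2^{n^c}$ stays inside $F$ with probability at least $3/4$. In that case we can answer all its queries and read $h$ from the blocks $Pv_j$ of its output. Valiant and Vazirani \cite{vv} proved that a randomized polynomial-time algorithm that finds the assignment of every uniquely satisfiable formula implies $\mathrm{NP}=\mathrm{RP}$. This proves Theorem~\ref{thm:main}(c).

\paragraph{Tightness:}
The linear lower bound uses a separate column for each block $T_h$. To go further, we need many more blocks than rows and columns, and each block must be able to change while the others stay fixed. We take the incidences of a plane configuration. The idea is to blow up one point of the plane, which separates the lines through it.

\begin{theorem}\label{thm:inc}
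Let $d\ge5$. Suppose that at most $s$ points and at most $s$ lines in $\F^2$ have $I$ incidences. Then there are prices of multiplicity $d-1$, with $O(s)$ rows and columns, for which every algorithm has competitive ratio $\Omega(I)$.
\end{theorem}

\begin{proof}
We may assume that there are at least two lines. After a generic linear change of coordinates, no line is vertical, and distinct points among the given points and the crossings of the lines have distinct first coordinates.

We use one team for each line $\ell$ and one column for each point $p=(X,Y)$. Put $\bar p=(1,X,Y,0,\dots,0)\in\F^{d-2}$. Choose generic scalars $\omega,\theta$, and then a generic $(d-1)\times(d-2)$ matrix $A_\ell$ for each line. The default value of the block of an incidence $(\ell,p)$ is $A_\ell\bar p$.

Fix an incidence $h=(\lambda,z)$. Use the centered coordinates $(x,y)=p-z$, in which $\ell$ has equation $y=a_\ell x+c_\ell$. Let $\zeta_\ell$ be $1$ if $c_\ell=0$, and $0$ otherwise. Define
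\[
v_p=\begin{cases}(\bar p,\ y/x,\ y^2/x)&p\ne z,\\ (\bar z,\ 0,\ \omega)&p=z,\end{cases}
\qquad
(\alpha_\ell,\beta_\ell)=\begin{cases}(-c_\ell,\ 1)&z\notin\ell,\\ (\omega,\ a_\ell)&z\in\ell,\ \ell\ne\lambda,\\ (\omega,\ a_\ell+\theta)&\ell=\lambda .\end{cases}
\]
Both $y$ and the constant $1$ are linear functions of $\bar p$. So there is a vector $k_\ell\in\F^d$, with zeros in the padded coordinates, such that
\[
k_\ell\cdot(\bar p,w,w')=\alpha_\ell w+\beta_\ell w'-a_\ell(\beta_\ell\,y+\omega\zeta_\ell).
\]
Let $P_\ell=(A_\ell\mid0\ 0)+\mathbf 1k_\ell^\top$, where $\mathbf 1$ is the all-ones vector. Then
\[
P_\ell v_p=A_\ell\bar p+(k_\ell\cdot v_p)\mathbf 1 .
\]

\emph{Exactly one incidence changes.} Let $p\in\ell$. There are three cases.
\begin{itemize}
\item If $z\notin\ell$, then $k_\ell\cdot v_p=(y/x)(y-c_\ell-a_\ell x)=0$.
\item If $z\in\ell$ and $p\ne z$, then $y/x=a_\ell$, and $k_\ell\cdot v_p=\omega a_\ell+\beta_\ell a_\ell y-a_\ell(\beta_\ell y+\omega)=0$.
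\item If $p=z$, then $k_\ell\cdot v_p=\omega(\beta_\ell-a_\ell)$, which is nonzero exactly when $\ell=\lambda$.
\end{itemize}

\emph{The rows are in general position.} The pairs $(\alpha_\ell,\beta_\ell)$ are pairwise nonparallel. Indeed, lines that miss $z$ have distinct $c_\ell$, since no two cross on the vertical through $z$. Lines through $z$ have distinct slopes. Generic $\omega$ and $\theta$ exclude the remaining coincidences.

Any $d$ rows come from at least two teams, so their last two coordinates form a matrix of rank two. Their first $d-2$ coordinates are independent generic entries of the $A_\ell$, shifted by quantities that do not depend on those entries. Their determinant is therefore a nonzero polynomial in those entries. A generic choice works for all $h$ at once. Also, no $v_p$ is zero.

\emph{The family is described by $O(s)$ equations.} Take one selector $(\xi_p)$ for the points and one selector $(\eta_\ell)$ for the lines. Compute $z=\sum_p\xi_pp$ by partial sums. Each $c_\ell$ is an affine function of $z$, and the equations $\eta_\ell c_\ell=0$ force the selected line to contain $z$. With a new variable $q_\ell$, the equations
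\[
\zeta_\ell c_\ell=0,\qquad\zeta_\ell q_\ell=0,\qquad c_\ell q_\ell=1-\zeta_\ell
\]
determine $q_\ell$ and give $\zeta_\ell$ its intended value. The last two coordinates $w,w'$ of $v_p$ are determined by
\[
w(x+\xi_p)=y,\qquad w'=wy+\omega\xi_p .
\]
Finally, $\alpha_\ell=\omega\zeta_\ell-c_\ell$ and $\beta_\ell=1-\zeta_\ell+a_\ell\zeta_\ell+\theta\eta_\ell$, and each entry of $P_\ell$ is a polynomial of bounded size in these variables. The solutions correspond bijectively to the $I$ incidences. Lemmas~\ref{lem:sim} and~\ref{lem:search} complete the proof.
\end{proof}

In characteristic zero, use the grid of Elekes \cite{elekes}. Its points are $\{1,\dots,k\}\times\{1,\dots,2k^2\}$, and its lines are $Y=aX+c$ for integers $1\le a\le k$ and $1\le c\le k^2$. Here $s=2k^3$ and $I=k^4$, so the ratio is $\Omega(n^{4/3})$.

An algebraically closed field of characteristic $p$ contains $\F_q$ for every power $q$ of $p$. The $q^2$ points and $q^2$ nonvertical lines of $\F_q^2$ have $q^3$ incidences, so the ratio is $\Omega(n^{3/2})$. This matches the upper bound for $d/2\le\nu<d$ and completes the proof of Theorem~\ref{thm:main}.

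\end{document}
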